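# Splitting in reverse: Unique stable models of local operators and guarded programs come from stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stratified logic program has exactly one stable model, and splitting theorems explain why. We prove two converses. The first concerns approximations on networks, where each node takes values in a fixed finite lattice and sees the set of values of its neighbours. If such an operator has at most one exact stable fixpoint on every finite network, then this fixpoint can be read off from the iterated least fixpoint of a stratifiable operator with monotone components. The second concerns normal programs without constants or function symbols, whose heads and negative literals are guarded. Such a program has exactly one stable model on every finite database if and only if it is equivalent to a stratified program of the same class, with auxiliary predicates. This property is decidable, although having *at least* one stable model on every finite database is not. Doubly exponentially many strata suffice and can be necessary. The converse fails once a single unguarded head or inequality is allowed.

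## 1. Introduction

A body of rules is often meant to settle every case. Tax regulations, for instance, should assign exactly one outcome to every household, however their exceptions refer to each other. The usual way of ensuring this is to arrange the rules in layers, so that each concept is settled before its absence is used to define another. In this paper, we ask whether there is any essentially different way. If a non-monotonic theory has exactly one model for every input, is it a stratified theory in disguise?

The question matters for knowledge representation, because it asks whether anything is lost by insisting on modular definitions. It also matters for computation. A stratified program is evaluated without search, whereas knowing that a stable model is unique gives no evident help in finding it.

The opposite implication is well understood. It was proved for logic programs [Apt et al. 1988; Gelfond and Lifschitz 1988] and generalized by the splitting theorem of Lifschitz and Turner [1994]. Vennekens, Gilis and Denecker [2006] then showed that splitting is an algebraic fact about operators, common to all logics with a fixpoint semantics. In these works, the strata are given. For arbitrary programs, they cannot be recovered from uniqueness, because stratified programs cannot evaluate game trees [Kolaitis 1991].

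We show that they can be recovered when the rules act locally.

- For local approximations over a finite lattice, which see their neighbours' values but do not count them, uniqueness on all finite networks yields a stratifiable operator with monotone components that computes the stable fixpoint (Theorem 3.7).
- For normal programs with guarded heads and negation, and without constants or function symbols, it yields an ordinary stratified program (Theorem 4.5). This class includes the monadic programs and can express NP-complete problems. Uniqueness brings it down to polynomial time.

Our method has two steps. First, we consider pairs of local descriptions that two models might give to the same place, and repeatedly discard pairs that cannot both be justified. Each round is carried out by two new strata, which inspect the input and guess nothing. Second, we show that every surviving disagreement is realized by two models over one finite input. If models are unique, no disagreement survives, so the strata have computed the model.

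Section 2 recalls approximation theory and splitting. Section 3 presents the method and the algebraic converse. Section 4 treats logic programming, auto-epistemic logic and default logic.

## 2. Preliminaries

### 2.1 Approximation theory

We follow Denecker et al. [2000]. For a complete lattice $L$, the precision order on $L^2$ is given by $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$. An *approximation* is a $\le_p$-monotone operator $A=(A^1,A^2)$ on $L^2$. Ours are symmetric, i.e., $A^2(x,y)=A^1(y,x)$. By a *stable fixpoint* we always mean an exact one: an $x\in L$ with $x=\mathit{lfp}(A^1(\cdot,x))$.

### 2.2 Splitting

An operator $O$ on $L_1\times\dots\times L_m$ is *stratifiable* if, for each $i$, the first $i$ coordinates of $O(x)$ depend only on those of $x$. Fixing the first $i-1$ coordinates then gives a *component* operator on $L_i$. Vennekens et al. [2006] prove that $x$ is a fixpoint of $O$ iff each $x(i)$ is a fixpoint of the component determined by $x(1),\dots,x(i-1)$. They prove the same for stable fixpoints of approximations.

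We call $O$ *layered* if it is stratifiable and all its components are monotone. Taking least fixpoints of the components in order gives its *iterated least fixpoint*. This is the algebraic form of a stratified program and its model.

## 3. Recovering a stratification

Section 3.1 isolates an argument that we will use twice. The remaining subsections apply it to operators on networks.

### 3.1 Eliminating pairs of types

Consider a class of *inputs*, each with a set of *positions* and a set of *solutions*. A solution assigns to each position a *type* from a finite set $S$. A position *admits* $s$ if some solution assigns $s$ to it. Each type $s$ has a finite set $Ob(s)$ of *obligations*.

We define predicates on positions stratum by stratum, from the input alone. For now, we only assume that a new stratum may intersect an earlier predicate with other earlier predicates and their complements.

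**Definition 3.1.** A symmetric relation $Z\subseteq S\times S$ is *certified* if finitely many strata define predicates $\chi_s$, for $s\in S$, such that on every input:

- (C1) a position that admits $s$ satisfies $\chi_s$;
- (C2) if a position satisfies $\chi_s$ and admits $t$, then $(s,t)\in Z$.

Suppose that each symmetric $Z$ comes with a set $Met(Z)$ of triples $(s,t,\alpha)$, where $(s,t)\in Z$ and $\alpha\in Ob(s)$. Intuitively, these are the obligations that can be met using only pairs from $Z$. We call $Z$ *closed* if $Met(Z)$ contains all such triples.

**Proposition 3.2.** *Let $Z_0$ be certified. Suppose that for each certified $Z\subseteq Z_0$, one further stratum defines predicates $d_{s,\alpha}$, for $\alpha\in Ob(s)$, such that:*

- *(D1) a position that admits $s$ satisfies $d_{s,\alpha}$;*
- *(D2) if a position satisfies $d_{s,\alpha}$ and admits $t$, then $(s,t,\alpha)\in Met(Z)$.*

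*Then some closed $Z\subseteq Z_0$ is certified, using at most $2|S|^2$ additional strata.*

*Proof.* Given a certified $Z$, let $Z'$ consist of those $(s,t)\in Z$ for which $Met(Z)$ contains all $(s,t,\alpha)$ with $\alpha\in Ob(s)$ and all $(t,s,\alpha)$ with $\alpha\in Ob(t)$. This relation is symmetric. Define

$$\chi'_s=\chi_s\wedge\bigwedge_{\alpha\in Ob(s)}d_{s,\alpha}\wedge\bigwedge\{\neg d_{t,\alpha}\mid (t,s)\in Z,\ \alpha\in Ob(t),\ (t,s,\alpha)\notin Met(Z)\}.$$

A position that admits $s$ satisfies the three conjuncts by (C1), (D1) and (D2), respectively.

Now let a position satisfy $\chi'_s$ and admit $t$. Then $(s,t)\in Z$ by (C2), and all $(s,t,\alpha)$ are in $Met(Z)$ by (D2). By (D1), the position satisfies every $d_{t,\alpha}$, so the last conjunct forces $(t,s,\alpha)\in Met(Z)$. Hence $(s,t)\in Z'$.

So $Z'$ is certified by two more strata. After at most $|S|^2$ repetitions we have $Z'=Z$, which means that $Z$ is closed. ∎

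### 3.2 Local operators

Fix finite sets $\Lambda$ of node labels and $R$ of edge labels, with an involution $r\mapsto\bar r$ on $R$. A *network* $G$ has a finite non-empty set $V$ of nodes, a labelling $\lambda:V\to\Lambda$, and edges $E\subseteq V\times R\times V$, where $(v,r,w)\in E$ iff $(w,\bar r,v)\in E$. Loops are allowed. A directed graph is represented by using different labels for the two directions.

**Definition 3.3.** A *local operator* $O$ over a finite lattice $L$ is given by a function $f:\Lambda\times L\times 2^{R\times L}\to L$. On each network $G$, it acts on $L^V$ by

$$O_G(x)(v)=f\big(\lambda(v),\,x(v),\,\{(r,x(w))\mid(v,r,w)\in E\}\big).$$

A *local approximation* over $L$ is a local operator $A$ over $L^2$ for which every $A_G$ is an approximation. A local operator over $L_1\times\dots\times L_m$ is *layered* if every $O_G$ is layered on $L_1^V\times\dots\times L_m^V$.

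In our layered operators, $L_i$ will be the powerset of a finite set of predicates. A stratum defines its predicates at $v$ from the label and predicates of $v$ and the predicates of its neighbours, monotonically in the predicates of that stratum.

Fix a local approximation $A$. Inputs are networks, positions are nodes and solutions are stable fixpoints.

Let $x$ be a stable fixpoint of $A_G$, and put $x^0=\bot$ and $x^{n+1}=A_G^1(x^n,x)$. The *history* of $v$ is the list $a_0<\dots<a_h$ of distinct values of $x^n(v)$. Its last entry is $x(v)$. Let $\tau(v,j)$ be the least $n$ with $x^n(v)=a_j$.

The *type* $e$ of an edge $(v,r,w)$ consists of $r$, the histories of $v$ and $w$, and the two relations

$$j>_e l\iff\tau(v,j)>\tau(w,l),\qquad j<_e l\iff\tau(v,j)<\tau(w,l).$$

It determines the type $\bar e$ of the reverse edge. The *type* $s$ of a node consists of its label, its history and the set $out(s)$ of types of its outgoing edges. We write $val(s)$ for the last entry of its history. Let $S$ be the finite set of node types that occur in solutions.

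The obligations of $s$ are the pairs $(\downarrow,j)$ and $(\uparrow,j)$, where $j$ is an index of its history. They demand that a sequence of ever earlier, or ever later, changes comes to an end. An edge type $e\in out(s)$ passes obligations on:

- $e(\downarrow,j)=(\downarrow,l)$, for the largest $l$ with $j>_e l$;
- $e(\uparrow,j)=(\uparrow,l)$, for the least $l$ with $j<_e l$.

If there is no such $l$, the result is undefined.

Let $Z_0$ consist of the pairs of types with equal labels. It is certified by testing the label.

**Definition 3.4.** Let $Z\subseteq Z_0$ be symmetric. A *move* for $(s,t)\in Z$ is a set of quadruples $(e,e',s',t')$, whose first entries make up exactly $out(s)$ and whose second entries make up exactly $out(t)$. In each quadruple, $e$ and $e'$ must have the same label, and we require $(s',t')\in Z$, $\bar e\in out(s')$ and $\bar e'\in out(t')$.

$Met(Z)$ is the least set that contains $(s,t,\alpha)$ whenever $(s,t)$ has a move in which, for each quadruple, either $e(\alpha)$ is undefined or $(s',t',e(\alpha))\in Met(Z)$. The *rank* of a triple is the stage at which it enters this set.

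**Proposition 3.5.** *These definitions satisfy the hypothesis of Proposition 3.2.*

*Proof.* Let predicates $\chi_s$ certify $Z$. For given $s$ and $\alpha$, say that an edge $(v,r,w)$ *matches* $e\in out(s)$ if $e$ has label $r$ and there is an $s'$ such that $\bar e\in out(s')$, $\chi_{s'}(w)$ holds, and either $e(\alpha)$ is undefined or $d_{s',e(\alpha)}(w)$ holds. Define $d_{s,\alpha}(v)$ inductively by the following condition: $\chi_s(v)$ holds, every edge leaving $v$ matches some $e\in out(s)$, and every $e\in out(s)$ is matched by an edge leaving $v$. This is local and monotone in the predicates $d$.

For (D1), fix a solution and match each edge with its own type. For $\alpha=(\downarrow,j)$, use induction on $\tau(v,j)$. For $\alpha=(\uparrow,j)$, use downward induction, which is possible because the network is finite.

For (D2), fix a solution in which $v$ has type $t$, and use induction on the stage at which $d_{s,\alpha}(v)$ is derived. By (C2), $(s,t)\in Z$. For each match of an edge $(v,r,w)$ with $e$, witnessed by $s'$, form the quadruple $(e,e',s',t')$, where $e'$ and $t'$ are the types of the edge and of $w$ in the solution. By (C2), these quadruples form a move. By the induction hypothesis, this move puts $(s,t,\alpha)$ in $Met(Z)$. ∎

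### 3.3 Realizing the remaining pairs

**Proposition 3.6.** *Let $Z\subseteq Z_0$ be closed and $(s_1,s_2)\in Z$. Then some network has a node $v$ and stable fixpoints $x_1,x_2$ with $x_i(v)=val(s_i)$.*

*Proof.* We build a possibly infinite tree, bound its chains of dependencies, and fold it into a finite network. Let $N$ bound all ranks.

*The tree.* Each node carries a pair from $Z$, whose entries we call its two *sides*. It also carries a *task*, consisting of a side and an obligation of the type on that side. The root carries $(s_1,s_2)$.

At a node with pair $(s,t)$ and task $(1,\alpha)$, take a move that witnesses the rank of $(s,t,\alpha)$. For the task $(2,\alpha)$, take the mirror image of such a move for $(t,s,\alpha)$. Create one child for each quadruple $(e_1,e_2,s',t')$. It carries $(s',t')$, and on side $i$ the edge to it has type $e_i$ and the reverse edge has type $\bar e_i$. Thus, on either side, the edges leaving a node of type $s$ have exactly the types in $out(s)$.

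If the parent has task $(i,\alpha)$ and $e_i(\alpha)$ is defined, the child gets the task $(i,e_i(\alpha))$. Otherwise, a new *phase* starts at the child, as it does at the root. Phases cycle through the kinds $(1,\downarrow),(1,\uparrow),(2,\downarrow),(2,\uparrow)$. A $\downarrow$-phase starts with the last index of the history, and an $\uparrow$-phase with index $0$. Ranks decrease within a phase. Hence every downward path of $5N$ edges contains a complete phase of each kind.

*Bounding chains.* Fix a side. Write $(v,j)\succ(v,j')$ if $j>j'$. Write $(v,j)\succ(w,l)$ if there is an edge from $v$ to $w$ whose type $e$ satisfies $j>_e l$.

We first show, by induction on its length, that a non-empty $\succ$-chain from $(v,j)$ to $(v,j')$ has $j>j'$. This is clear for a single step. If the chain visits $v$ in between, we split it there. Otherwise, since we are in a tree, it begins with $(v,j)\succ(w,l)$ and ends with $(w,l')\succ(v,j')$ for the same neighbour $w$, and $l\ge l'$ by induction. The type of this edge occurs in an actual solution. Comparing the times $\tau$ in that solution gives $j>j'$. In particular, $\succ$ has no cycles.

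A *thread* is a chain $(v_0,j_0)\succ(v_1,j_1)\succ\cdots$ along a simple path of the tree. Suppose that a thread runs straight down through a complete $\downarrow$-phase of our side. At the start of the phase, the index of the task is at least that of the thread. This remains so, because $p\ge j>_e l$ implies that $e(\downarrow,p)$ is defined and has index at least $l$. So the phase cannot end, a contradiction. In the same way, a thread running straight up, when read downwards, cannot contain a complete $\uparrow$-phase of our side. A simple path first goes up and then down, so every thread has fewer than $10N$ edges.

A chain from a node $v$ to a node $v'$ yields a thread along the path from $v$ to $v'$. Indeed, take at each node of this path the index of the first visit, which is at least the index of every later visit. So a chain stays within distance $10N$ of its start. The tree has bounded degree and $\succ$ has no cycles, so the lengths of chains are bounded. Let $\ell_i(v,j)$ be the length of the longest chain from $(v,j)$ on side $i$.

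*Folding.* Identify nodes that have the same pair of types and the same functions $\ell_1(v,\cdot)$ and $\ell_2(v,\cdot)$, keeping the images of all edges. This gives a finite network $H$. Fix a side $i$, and let $x(v)=val(s)$, where $s$ is the type of $v$ on that side. Then $v$ sees the same set of labelled values as an actual node of type $s$. So $A_H^1(x,x)=x$, and $y=\mathit{lfp}(A_H^1(\cdot,x))$ satisfies $y\le x$.

Let $v$ have type $s$, with history $a_0,\dots,a_h$. We prove $y(v)\ge a_j$ by induction on $\ell_i(v,j)$. The case $j=0$ is trivial, so let $j>0$. For $e\in out(s)$, let $r_e$ be its label and $c_e$ the last entry of its target history. Let $b_e$ be the entry of that history with the largest index $l$ such that $j>_e l$. Considering an actual node of type $s$ at the moment it reaches $a_j$, we find

$$a_j=f^1\big(\lambda(v),\,(a_{j-1},a_h),\,\{(r_e,(b_e,c_e))\mid e\in out(s)\}\big),$$

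where $f^1$ is the function defining $A^1$. By induction, $y(v)\ge a_{j-1}$. Likewise, for each edge from $v$ to $w$ that is the image of a tree edge of type $e$, we have $y(w)\ge b_e$, while $x(w)=c_e$. Apply the monotonicity of $A$ on a star that has one leaf for each such pair $(w,e)$. It gives $y(v)=A_H^1(y,x)(v)\ge a_j$.

Hence $y=x$, and $x$ is stable. The image of the root is the required node. ∎

We can now prove the algebraic converse.

**Theorem 3.7.** *Let $A$ be a local approximation over a finite lattice $L$, with at most one stable fixpoint on every finite network. Then there are a layered local operator $\tilde O$ over a finite lattice $\tilde L$ and a map $k:\tilde L\to L$ with the following property. Whenever $A_G$ has a stable fixpoint, it equals $k\circ\tilde x$, where $\tilde x$ is the iterated least fixpoint of $\tilde O_G$.*

*Proof.* By Propositions 3.2 and 3.5, a layered operator $\tilde O$ certifies some closed $Z$. By Proposition 3.6 and uniqueness, $val(s)=val(t)$ for all $(s,t)\in Z$. Let $k$ map a set of predicates to $val(s)$, for some $s$ whose final predicate $\chi_s$ is in the set, and to $\bot$ if there is none. At a node of type $t$, such an $s$ exists by (C1), and $val(s)=val(t)$ by (C2). ∎

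For fixed $A$, we can therefore find the stable fixpoint, or establish that there is none, in polynomial time: compute $k\circ\tilde x$ and test whether it is stable.

## 4. Applications

For logic programs, we apply Proposition 3.2 with a different notion of type. This allows arbitrary joins in rule bodies. It also gives a stronger conclusion, because the strata will not need recursion through a universal quantifier. For auto-epistemic and default logic, we apply Theorem 3.7 directly.

### 4.1 Logic programming

#### 4.1.1 Syntax and semantics

A *program* $P$ is a finite set of rules $h\leftarrow l_1,\dots,l_n$, where $h$ is an atom and the $l_i$ are literals. All arguments are variables. Predicates are either *input* or *defined*, and only defined predicates occur in heads. A constraint $\leftarrow B$ abbreviates $c\leftarrow B,\neg c$, with $c$ new and nullary.

A *database* $D$ interprets the input predicates over a non-empty domain, over which all variables range. An expansion $M$ of $D$ to the defined predicates is a *stable model* if it satisfies all rules and each of its defined facts has a finite derivation by rule instances whose bodies are true in $M$. These are the stable fixpoints of the usual approximation of the ground program.

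A program is *stratified* if its defined predicates can be divided into strata, so that each depends positively only on its own or lower strata, and negatively only on lower strata. Input predicates may be used freely. A stratified program $Q$ has a unique stable model $Q(D)$. We call $P$ *equivalent* to $Q$ if, for every $D$, the restriction of $Q(D)$ to the predicates of $P$ is the one and only stable model of $P$. We call $P$ *categorical* if it has exactly one stable model over every finite database.

**Definition 4.1.** Let $\Gamma$ be a set of input predicates. A program is *$\Gamma$-guarded* if the following holds for the head and for each negative literal of every rule: either it has at most one variable, or all its variables occur in a single positive body atom whose predicate is defined or in $\Gamma$. A program is *guarded* if it is $\Gamma$-guarded for some $\Gamma$. It is *monadic* if it is $\emptyset$-guarded and all defined predicates have arity at most one.

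An inequality $x\ne y$ abbreviates $\neg eq(x,y)$, where $eq$ is defined by $eq(x,x)\leftarrow$. It must therefore be guarded as well.

To illustrate, consider the following monadic program:

$$\begin{array}{ll}
in(x)\leftarrow\neg out(x). & out(x)\leftarrow\neg in(x).\\
esc(x)\leftarrow out(x),bad(x). & esc(x)\leftarrow out(x),edge(x,y),esc(y).\\
\leftarrow in(x),bad(x). & \leftarrow in(x),edge(x,y),out(y).\\
\leftarrow out(x),\neg esc(x).
\end{array}$$

It guesses a set and tests it, and its well-founded model leaves the guess entirely undefined. Nevertheless, it is categorical: $out$ must consist of the nodes from which a bad node can be reached. That set has a stratified definition, and we will show that this is no accident.

We use one result about the guarded negation fragment GNFO of first-order logic. Its formulas are built from atoms and equalities by $\wedge$, $\vee$, $\exists$ and $\alpha\wedge\neg\phi$, where $\alpha$ is an atom or equality containing all free variables of $\phi$. Satisfiability for GNFO is decidable, and every satisfiable sentence has a finite model [Bárány et al. 2015].

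#### 4.1.2 Stratification

Fix a $\Gamma$-guarded program $P$. Inputs are now arbitrary databases and solutions are stable models. The positions are the *sites*: tuples of distinct elements that have length at most one, or whose elements all occur in a single $\Gamma$-fact. The sites of length $n$ are defined by a predicate $site_n$, using $site_0\leftarrow$ and $site_1(x)\leftarrow$, and for $n\ge2$ a $\Gamma$-atom together with inequalities.

For a ground atom $\gamma$, let $\hat\gamma$ list its distinct arguments in order of first occurrence. The *shape* of $\gamma$ is obtained by replacing these arguments by $1,\dots,n$. By induction on derivations, $\hat\gamma$ is a site for each defined fact $\gamma$ of a stable model.

A *pattern* of length $n$ is a pair $(\beta,\pi)$, where $\beta\subseteq body(r)\cup\{\neg head(r)\}$ for a rule $r$, and $\pi$ is a partial map from the variables of $\beta$ to $\{1,\dots,n\}$. It *holds* at $\bar a$ in $M$ if some assignment satisfies $\beta$ and sends each $x\in dom(\pi)$ to $a_{\pi(x)}$.

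The type $tp_M(\bar a)$ of a site records its length, the true atoms over its elements (written with their indices), and the patterns that hold at it. Let $S$ be the set of types that occur in stable models. There are exponentially many atoms and patterns, so $|S|\le 2^{2^{\mathrm{poly}(|P|)}}$. The obligations of $tp_M(\bar a)$ are the shapes of the defined facts $\gamma$ with $\hat\gamma=\bar a$.

Let $Z_0$ consist of the pairs of types with the same length and the same input atoms. It is certified by letting $\chi_s$ be the conjunction of $site_n$ and the input literals of $s$. These rules, and those for $\chi'_s$ in Proposition 3.2, are $\Gamma$-guarded.

The role of moves is now played by *patches*. A patch consists of:

- two structures, called its *sides*, with the same finite non-empty domain $B$ and the same input facts;
- a family of subsets of $B$, called *cells*, which is closed under subsets and contains all singletons, as well as the argument set of every $\Gamma$-fact and of every defined fact of either side;
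- for each side $i$, a stable model $M_i$ over some database and a map $h_i:B\to M_i$, which preserves input facts and maps each cell, with the facts of side $i$, isomorphically onto a site.

A tuple $\bar b$ enumerating a cell has the pair of types $(tp_{M_1}(h_1\bar b),tp_{M_2}(h_2\bar b))$. In a *$Z$-patch*, all these pairs lie in $Z$. The *triple* of a defined fact $\gamma$ of side 1 consists of the two types of $\hat\gamma$ and the shape of $\gamma$. For side 2, the two types are exchanged.

Let $Met(Z)$ be the least set with the following property. Take a rule instance whose body and head are true on side 1 of a $Z$-patch. If the triples of its positive defined body atoms are in $Met(Z)$, then so is the triple of its head. Ranks are defined as before. They are bounded by the number $N$ of syntactically possible triples, which is computable from $P$.

**Proposition 4.2.** *These definitions satisfy the hypothesis of Proposition 3.2, with a stratum of $\Gamma$-guarded rules without negation.*

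*Proof.* Let predicates $\chi_s$ certify $Z$. Take any stable model $M$ and any rule instance whose body is true in $M$. Let $B$ be the set of elements it uses, or an arbitrary singleton if it uses none. For a defined fact $\gamma$ of $M$ over $B$, with shape $\alpha$, write $d[\gamma]$ for the atom $d_{tp_M(\hat\gamma),\alpha}(\hat\gamma)$.

Regard the elements of $B$ as variables. Form a rule whose head is $d[\gamma]$, for the head $\gamma$ of the instance, and whose body consists of:

- all input facts of $M$ over $B$;
- $\chi_{tp_M(\bar b)}(\bar b)$, for all sites $\bar b$ of $M$ within $B$;
- $d[\gamma']$, for all positive defined body atoms $\gamma'$ of the instance.

The head is guarded by one of the $\chi$-atoms. Since $|B|$ is bounded, there are finitely many such rules up to renaming. Property (D1) follows by induction on derivations in $M$.

For (D2), fix a stable model $M'$ over the given database. Suppose that $d_{s,\alpha}(\bar a)$ is derived by the above rule under an assignment $h$. We form a patch on $B$. Side 1 is the restriction of $M$, the cells are given by the sites of $M$, and $h_1$ is the inclusion. On side 2, a defined atom is true iff its arguments lie in a cell and its image under $h$ is true in $M'$. We put $h_2=h$.

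The input atoms of the rule ensure that $h$ preserves input facts. The $\chi$-atoms and (C2) ensure that $h$ maps each site $\bar b$ to a site, with $(tp_M(\bar b),tp_{M'}(h\bar b))\in Z\subseteq Z_0$. So $h$ is an isomorphism on each cell, and we have a $Z$-patch. By induction on the derivation, the triples of the atoms $\gamma'$ are in $Met(Z)$. Hence so is $(s,tp_{M'}(\bar a),\alpha)$. ∎

Let $q_1,q_2$ be defined predicates of the same arity. We write a sentence $\psi$ over the input predicates and two copies of the defined ones. It says that:

- both copies satisfy all rules;
- in both copies, every defined fact has a derivation of depth at most $N$;
- some tuple satisfies $q_1$ in the first copy and $q_2$ in the second.

This sentence can be written in GNFO. A rule becomes $\neg\exists\bar x(body\wedge\neg head)$. The second condition becomes $\neg\exists\bar x(p(\bar x)\wedge\neg\delta_p(\bar x))$ for each $p$, where $\delta_p$ unfolds the rules $N$ times and retains all body literals, and hence all guards. Every model of $\psi$ gives two stable models over one database.

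**Proposition 4.3.** *Let $Z\subseteq Z_0$ be closed and $(s,t)\in Z$. If $q_1(\bar u)\in Ob(s)$ and $q_2(\bar u)$ is true in $t$, then $\psi$ is satisfiable.*

*Proof.* We build a tree of $Z$-patches, starting from one that witnesses $(s,t,q_1(\bar u))\in Met(Z)$. For every patch in the tree and every defined fact $\gamma$ of either side, attach as a child a fresh copy of a patch that witnesses the rank of the triple of $\gamma$. For side 2, exchange the sides of this copy. Identify $\hat\gamma$ with the corresponding tuple of the child. These tuples have the same pair of types, so the two patches agree on all atoms over them.

Let $U_i$ be the union of all sides $i$. Then $U_1$ and $U_2$ expand the same database. The patches containing a given set of elements form a connected subtree. Hence an atom over the elements of a patch is true in $U_i$ iff it is true on side $i$ of that patch. By induction on ranks, each defined fact of $U_i$ has a derivation of depth at most $N$. The root provides the tuple for $q_1$ and $q_2$. It remains to show that $U_i$ satisfies the rules.

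Fix $i$. A ground literal is *placed* in a patch if it is true on side $i$ of this patch and, in case it is negative, its arguments lie in a cell. For a patch $B$, write $M^B$ and $h^B$ for its model and map on side $i$.

*Claim.* Let $\beta\subseteq body(r)\cup\{\neg head(r)\}$. Let $g$ be an assignment under which each literal of $\beta$ is placed in $B$ or in a descendant of $B$. Then $\beta$ is satisfied in $M^B$ by an assignment that agrees with $h^B\circ g$ on all variables that $g$ sends into $B$.

We use induction on the greatest depth below $B$ at which a literal is placed. Divide $\beta$ into the part placed in $B$ and, for each child $C$, the part $\beta_C$ placed in or below $C$. The first part is satisfied by $h^B\circ g$, by the definition of a patch.

For non-empty $\beta_C$, let $\bar b$ be the tuple shared by $B$ and $C$, and let $\pi$ record which variables $g$ sends to which of its elements. By induction, the pattern $(\beta_C,\pi)$ holds at $h^C\bar b$ in $M^C$. As the types are equal, it also holds at $h^B\bar b$ in $M^B$. The resulting assignments can be combined. Indeed, a variable of $\beta_C$ that is not sent into $\bar b$ is sent to an element that occurs only in or below $C$, so it occurs in no other part. This proves the claim.

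Now suppose that a rule instance has a true body and a false head in $U_i$. Each positive body atom is placed in some patch. Because the rule is guarded, the arguments of each negative literal and of the head lie in a cell of some patch. So these literals, and the negated head, are placed too. The claim, applied to the root, then gives a violation of the rule in a stable model, which is impossible. ∎

**Theorem 4.4 (Separation).** *Let $P$ be $\Gamma$-guarded, with defined predicates $q_1,q_2$ of the same arity. The following are equivalent:*

1. *No finite database has stable models $M_1,M_2$ with $q_1^{M_1}\cap q_2^{M_2}\ne\emptyset$.*
2. *No database has such stable models.*
3. *There is a stratified $\Gamma$-guarded program $Q$ with a predicate $q$, such that $q_1^M\subseteq q^{Q(D)}$ and $q_2^M\cap q^{Q(D)}=\emptyset$ for every database $D$ and every stable model $M$ of $P$ over $D$.*

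*These conditions are decidable. If they hold, such a $Q$ with at most $2^{2^{\mathrm{poly}(|P|)}}$ strata can be computed. If $P$ is monadic, $Q$ can be taken to be monadic.*

*Proof.* Clearly, (3) implies (2) and (2) implies (1). By the finite model property of GNFO, (1) implies that $\psi$ is unsatisfiable.

Assume that $\psi$ is unsatisfiable. Propositions 3.2 and 4.2 give a stratified program that certifies a closed $Z$. For each type $s$ of length $n$ and each $q_1(u_1,\dots,u_m)\in Ob(s)$, add the rule

$$q(x_{u_1},\dots,x_{u_m})\leftarrow\chi_s(x_1,\dots,x_n).$$

By (C1), $q$ contains $q_1^M$. If it met $q_2^M$, then (C2) would give a pair $(s,t)$ as in Proposition 4.3, and $\psi$ would be satisfiable. This proves (3), with the stated number of strata. If $\Gamma=\emptyset$, all predicates $\chi$ and $d$ have arity at most one.

The conditions are thus equivalent to the unsatisfiability of $\psi$, which is decidable. To compute $Q$, we enumerate candidates of the required form, with fresh defined predicates. A candidate works iff the pairs $(q',q')$ and $(q_2,q)$ satisfy (2) for the program $P\cup Q\cup\{q'(\bar x)\leftarrow q_1(\bar x),\neg q(\bar x)\}$, and this is decidable. ∎

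**Theorem 4.5.** *Let $P$ be $\Gamma$-guarded.*

1. *If $P$ has at most one stable model over every finite database, one can compute a stratified $\Gamma$-guarded program $Q$ with the following property. Over any database $D$, $P$ has a stable model iff the nullary atom $\mathit{fail}$ is false in $Q(D)$, and this model is then the restriction of $Q(D)$.*
2. *$P$ is categorical iff it is equivalent to a stratified $\Gamma$-guarded program.*
3. *It is decidable whether $P$ is categorical.*

*In (1) and (2), $2^{2^{\mathrm{poly}(|P|)}}$ strata suffice, and the stratified program can be taken to be monadic if $P$ is.*

*Proof.* For each defined $p$, add all rules $\bar p(\bar x)\leftarrow site_n(\bar y),\neg p(\bar x)$ in which the variables $\bar x$ are among $\bar y$. By splitting, every stable model extends uniquely to the new predicates. Defined facts live on sites, so the hypothesis of (1) holds iff every pair $(p,\bar p)$ satisfies condition (1) of Theorem 4.4. It is therefore decidable.

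If it holds, put the separating programs side by side, and let $q_p$ be the predicate that separates $p$ from $\bar p$. Define $p(\bar x)\leftarrow site_n(\bar y),q_p(\bar x)$, again with $\bar x$ among $\bar y$. This computes the stable model whenever there is one.

To test the result for stability, add a copy of $P$ in which each head predicate and each positive occurrence of a defined predicate $p$ is renamed to $p^*$. This is one new stratum, which computes the least model of the reduct. Finally, add $\mathit{fail}\leftarrow p(\bar x),\neg p^*(\bar x)$ and $\mathit{fail}\leftarrow p^*(\bar x),\neg p(\bar x)$ for each $p$. This proves (1).

Now $P$ is categorical iff, in addition, $\mathit{fail}$ is false over all finite databases. By Theorem 4.4, applied to $Q$ and the pair $(\mathit{fail},\mathit{fail})$, this is decidable, and it implies that $\mathit{fail}$ is false over all databases. This proves (3) and the non-trivial direction of (2). ∎

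In particular, for a fixed guarded program with at most one stable model per finite database, this model can be found, or shown not to exist, in polynomial time. Without uniqueness, monadic programs already express 3-colourability.

A two-valued well-founded model is the unique stable model [Van Gelder et al. 1991]. This gives the following result.

**Corollary 4.6.** *A guarded program whose well-founded model is two-valued over every finite database is equivalent to a stratified guarded program.*

#### 4.1.3 Limits of the result

We first show that uniqueness is essential for decidability.

**Proposition 4.7.** *It is undecidable whether a monadic program has at least one stable model over every finite database.*

*Proof.* It is undecidable whether a finite domino system has a doubly periodic tiling of the plane [Gurevich and Koryakov 1972]. Take binary input predicates $H,V$ and one unary input predicate per domino. The program guesses $in$ and $out$ as in our example, and contains the constraint $\leftarrow\neg err$. It derives $err$ if an element lacks a domino, an $H$-successor or a $V$-successor, or if two adjacent dominoes do not match. It also contains the rules

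$$\begin{aligned}
err&\leftarrow H(x,y),H(x,z),in(y),out(z).\\
err&\leftarrow V(x,y),V(x,z),in(y),out(z).\\
err&\leftarrow H(x,y),V(y,u),V(x,z),H(z,u'),in(u),out(u').
\end{aligned}$$

A database has no stable model iff no guess derives $err$. This holds iff $H$ and $V$ are commuting total functions and the dominoes are correctly placed. A doubly periodic tiling gives a finite database of this kind. Conversely, in such a finite database the map $(i,j)\mapsto H^iV^j(x)$ is periodic in both arguments once they are large enough, which gives a doubly periodic tiling. ∎

The remaining limits use the game trees of Chandra and Harel [1982], in the manner of Kolaitis [1991]. Fix $k\ge3$. The trees $W_0$ and $F_0$ are single nodes, of which only the first is a *goal*. The root of $F_{d+1}$ has $k$ copies of $W_d$ below it. The root of $W_{d+1}$ has $k$ copies of $W_d$ and $k$ copies of $F_d$ below it. A node *wins* if it is a goal or has a child that does not win. Thus the root of $W_d$ wins and the root of $F_d$ does not.

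We may encode these trees with a fixed set of extra elements. The truth of an input atom must be determined by the extra elements in it, and by the heights, goal marks, equalities and edges of the nodes in it.

**Proposition 4.8.** *Let $Q$ be any stratified program, guarded or not, with $d\ge1$ strata and at most $k$ variables per rule. If $Q$ derives an atom about the root and the extra elements over $W_{d+1}$, it also derives this atom over $F_{d+1}$.*

*Proof.* Consider the $k$-pebble game in which Duplicator must preserve heights, goal marks, equalities and edges, and answers each extra element by itself. Write $X\preceq_jY$ if she wins when Spoiler starts in $X$ and changes structures at most $j-1$ times. Let $\preceq_0$ always hold.

Assume $F_d\preceq_dW_d$. In a game on $F_{d+1}$ and $W_{d+1}$, Duplicator answers root by root, and keeps a one-to-one matching between the pebbled subtrees of the roots. When Spoiler enters an unpebbled subtree, she matches it with an unpebbled copy of $W_d$, which exists because there are $k$ of them. If he entered a copy of $W_d$, she copies his moves there. If he entered a copy of $F_d$, she uses $F_d\preceq_dW_d$.

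This shows $W_{d+1}\preceq_dF_{d+1}$. It also shows $F_{d+1}\preceq_{d+1}W_{d+1}$, since Spoiler must then spend a change to reach a copy of $F_d$. By induction, both statements hold for all $d$.

Finally, suppose that Duplicator wins from $(\bar a,\bar b)$ when Spoiler is in $X$ with $j-1$ changes left. We claim that if $p$ is in one of the first $j$ strata and $p(\bar a)$ holds in $Q(X)$, then $p(\bar b)$ holds in $Q(Y)$. Use induction on $j$ and, within it, on derivations. Spoiler pebbles the remaining elements of the rule instance that derives $p(\bar a)$. Input literals transfer directly, and positive defined atoms transfer by the inner induction. Negative defined literals transfer by the outer induction, after a change of structures. Applying the claim to $W_{d+1}\preceq_dF_{d+1}$ proves the result. ∎

**Theorem 4.9.**

1. *There are categorical guarded programs of size polynomial in $n$, for which every stratified program equivalent over finite databases has at least $2^{2^n}-1$ strata.*
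2. *There is a categorical program, guarded except for one head, that is not equivalent over finite databases to any stratified program. The same holds with one unguarded inequality instead.*

*Proof.* (1) Write $\bar z$ for $z_0,z_1$. The inputs are $move(x,y,\bar z)$, $goal(x,\bar z)$ and $bit(x,i_1,\dots,i_n)$. For $z_0\ne z_1$, the facts $bit(x,\bar\imath)$ with $\bar\imath\in\{z_0,z_1\}^n$ assign to $x$ a number of $2^n$ bits.

Define $ix(x,y,\bar z,\bar\imath,\bar\jmath)$ to hold when $move(x,y,\bar z)$, $z_0\ne z_1$ and $\bar\imath,\bar\jmath\in\{z_0,z_1\}^n$. This takes one rule that sets all indices to $z_0$, and $2n$ rules that each change one index to $z_1$. Add

$$\begin{aligned}
up(x,y,\bar z,\bar\imath)&\leftarrow ix(x,y,\bar z,\bar\imath,\bar\jmath),\ bit(y,\bar\jmath),\ \neg bit(x,\bar\jmath).\\
dec(x,y,\bar z)&\leftarrow ix(x,y,\bar z,\bar\imath,\bar\imath),\ bit(x,\bar\imath),\ \neg bit(y,\bar\imath),\ \neg up(x,y,\bar z,\bar\imath).\\
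win(x,\bar z)&\leftarrow goal(x,\bar z).\\
win(x,\bar z)&\leftarrow dec(x,y,\bar z),\ \neg win(y,\bar z).
\end{aligned}$$

The first line stands for $n$ rules. In the $m$th, $\bar\imath$ and $\bar\jmath$ share their first $m-1$ variables and then have $z_0$ and $z_1$, respectively. So $dec$ selects the moves that decrease the number. It has no cycles for fixed $\bar z$, and by splitting the program is categorical.

Encode game trees of height $2^{2^n}-1$, numbering each node by its height. Then $win$ holds at the winning nodes. By Proposition 4.8, $2^{2^n}-2$ strata do not suffice.

(2) Both programs contain $win(x)\leftarrow goal(x)$. The first also contains

$$\begin{array}{ll}
tc(x,y)\leftarrow move(x,y). & tc(x,z)\leftarrow tc(x,y),move(y,z).\\
cyc\leftarrow tc(x,x). & win(x)\leftarrow move(x,y),\neg cyc,\neg win(y).
\end{array}$$

The second instead contains

$$\begin{array}{ll}
one(y)\leftarrow move(x,y). & two(y)\leftarrow move(x,y),move(x',y),x\ne x'.\\
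ok(x)\leftarrow\neg one(x). & ok(y)\leftarrow ok(x),move(x,y),\neg two(y).\\
win(x)\leftarrow move(x,y),ok(y),\neg win(y).
\end{array}$$

There is no cycle of $ok$ nodes, because the first of its nodes to be derived would have to be derived from its unique predecessor, which lies on the cycle. In both programs, the applicable rules for $win$ are therefore acyclic, so both are categorical. On trees, both compute the winning nodes. By Proposition 4.8, no stratified program does so. ∎

#### 4.1.4 Related work

Stratified guarded programs are essentially the GN-Datalog programs of Bárány et al. [2012]. Theorem 4.5 characterizes them semantically. Papadimitriou and Yannakakis [1997] showed that the existence of models over all databases is undecidable for unrestricted programs, and studied when it follows from the dependency structure alone. Our hypothesis concerns the meaning of the program, and our conclusion allows its dependencies to change.

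Vennekens et al. [2006] point out that the dynamic stratification of Przymusinski [1989] cannot be used to split a program in advance, since finding it requires computing the well-founded model. By Corollary 4.6, if a guarded program always has a two-valued well-founded model, a static stratification exists after rewriting.

Theorems 4.4 and 4.5 resemble the theorems of Craig and Beth. Type elimination goes back to Pratt [1979], and Benedikt et al. [2016] extract interpolants from a related elimination for guarded logics without recursion. Benedikt et al. [2019] prove interpolation for unary negation fixpoint logic. For monadic programs whose stable models are unique also over infinite databases, this gives a definition in that logic, but not a stratified program: that logic can evaluate game trees. A similar difficulty, that of keeping an interpolant within a weak fixpoint language, was overcome for propositional dynamic logic by Borzechowski et al. [2026], using tableaux.

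### 4.2 Auto-epistemic logic and default logic

#### 4.2.1 Syntax and semantics

Consider a network of agents with a common finite alphabet $\Sigma$. An agent with label $a$ holds a finite auto-epistemic theory $T_a$. Besides the operator $K$, this theory may use formulas $\Diamond_r\phi$, where $\phi$ is a Boolean combination of ordinary auto-epistemic formulas $K\phi'$. Such a formula says that $\phi$ holds for some $r$-neighbour.

Let $L$ be the lattice of sets of $\Sigma$-interpretations, ordered by reverse inclusion. For $x,y\in L^V$, formulas are evaluated at $v$ in the belief pair $(x(v),y(v))$ as in Denecker et al. [2003]: $K$ ranges over $x(v)$, and negation exchanges $x$ and $y$. The formula $\Diamond_r\phi$ is true at $v$ if $\phi$ is true at some $r$-neighbour. Let $A_G^1(x,y)(v)$ be the set of interpretations that satisfy $T_{\lambda(v)}$ at $v$ under $(y,x)$, and put $A_G^2(x,y)=A_G^1(y,x)$. The stable fixpoints of $A_G$ are the *extensions* of the network.

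As in that work, a default with prerequisite $\alpha$, justifications $\beta_i$ and consequent $\gamma$ is read as $K\alpha\wedge\bigwedge_i\neg K\neg\beta_i\Rightarrow\gamma$. Here it may also have conditions of the form $\Diamond_r\phi$ or $\neg\Diamond_r\phi$.

#### 4.2.2 Stratification

By induction on formulas, truth is $\le_p$-monotone in $(x,y)$. It depends on the neighbours only through the set of their labelled belief pairs. So $A$ is a local approximation over a finite lattice, and Theorem 3.7 applies.

**Corollary 4.10.** *If the auto-epistemic or default theories $T_a$ have at most one extension on every finite network, then the beliefs of each agent in that extension are a fixed function of its value in the iterated least fixpoint of a layered local operator.*

#### 4.2.3 Related work

Similar networks of theories appear in contextual default logic [Brewka et al. 2007] and distributed auto-epistemic logic [Van Hertum et al. 2016]. Layered local operators correspond to the alternation-free two-way $\mu$-calculus. Proposition 3.5 follows the idea of Rabin's [1970] separation theorem for Büchi tree automata; see also Santocanale and Arnold [2005]. Bounding dependency chains in order to obtain a finite model, as in Proposition 3.6, is an idea of Bojańczyk [2002].

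## 5. Conclusion

Splitting theorems derive the good behaviour of a theory from its layers. We have shown that, for local approximations over finite lattices and for guarded normal programs, layers can in turn be derived from the uniqueness of stable models on finite inputs.

For guarded programs, this has three consequences. Stratified programs express every categorical definition, so such definitions can be evaluated in polynomial time. Categoricity can be checked automatically. Finally, recursion through negation still allows much shorter definitions, since a program of polynomial size may conceal a doubly exponential number of strata.
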